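# Sharp Penalty Growth Thresholds for Restarted Perturbed Augmented Lagrangian Methods with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized perturbed augmented Lagrangian method (LIPAL) of El Bourkhissi, Necoara, Patrinos and Tran-Dinh pulls its dual iterates toward an anchor. To avoid estimating problem constants, it is run in stages: each stage uses the previous multiplier as its anchor and multiplies the effective penalty by a factor $\gamma>1$. We ask how fast the penalty must grow for this scheme to reach feasibility. The answer depends on the condition number $\chi=M_F/\sigma$, where $M_F$ bounds the constraint Jacobian and $\sigma$ is the constant in their regularity condition. For an arbitrary inner solver, we characterize all nondecreasing penalty schedules that succeed on every problem with condition number at most $\chi$. A geometric schedule does so if and only if $\gamma>\chi$. For warm-started LIPAL with small primal steps and a convex nonsmooth term, the threshold is lower: it lies between $c^*\chi-4$ and $c^*\chi+3$, where $c^*=\sin\vartheta\approx0.88$ and $\vartheta\tan\vartheta=2$. Below it, the method can cycle between two infeasible points. Thus no fixed factor works for all problems, whereas factorial growth does.

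## 1. Introduction.

The method of multipliers [9, 16] alternates between minimizing an augmented Lagrangian and updating the multiplier. For nonconvex problems, the inner minimization usually returns only an approximately stationary point. Feasibility must then come from a regularity condition and a growing penalty. The multiplier grows too, however, and it may keep pace with the penalty. This paper determines when that can happen.

***Related work.*** Perturbed augmented Lagrangian methods damp the multiplier at every iteration [8, 14]. El Bourkhissi, Necoara, Patrinos and Tran-Dinh [6] combined this damping with a Gauss–Newton step and an anchor vector, obtaining LIPAL. For minimizing $f+g$ subject to $F(x)=0$, they assume

$$\sigma\|F(x)\|\le \operatorname{dist}\big(-J_F(x)^TF(x),\,\partial^\infty g(x)\big). \tag{1}$$

This tests the Jacobian only in the direction $F(x)$, so it permits rank deficiency. Related conditions appear in [12, 18] and are compared in [19].

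Existing analyses control the multiplier in several ways:

- The methods of [12, 18] shorten the dual steps.
- Safeguarded methods [1] keep the multiplier estimate in a bounded set. Andreani, Haeser, Prado and Secchin [2] and Kanzow and Krüger [10] analyze them under a Polyak–Łojasiewicz inequality of the type (1). Elastic safeguards are studied in [3].
- Lu and Zhang [15] tie the penalty to the norm of the multiplier, and both [15] and [7] use a known feasible point.
- Liu, Deng, Wang and Wen [13] keep the classical update under uniform linear independence of the constraint gradients.

Unsafeguarded updates are also covered by the framework of [4]. The closest negative result we know is the example of Kanzow and Steck [11], on which the classical method behaves worse than the safeguarded one. We are not aware of an earlier result identifying the penalty growth that the unmodified update needs under (1).

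***Drawback of restarting the anchor.*** The penalty required by LIPAL depends on unknown constants. Algorithm 2 of [6] therefore restarts LIPAL with geometrically changing parameters, moving the anchor to the last multiplier. Its termination argument uses one bound for all the anchors, but no such bound is established there. We show that the anchors can grow as fast as the penalty.

***Our contribution.*** Let $\kappa_s$ be the effective penalty of stage $s$, and let $\Sigma_s=\kappa_0+\dots+\kappa_s$.

(i) A nondecreasing schedule reaches feasibility on every problem with condition number at most $\chi$, whatever the inner solver, if and only if $\sup_{j\le s}\chi^{j-s}\Sigma_s/\Sigma_j=\infty$ (Theorem 1). No safeguard, short dual step or feasible starting point is needed. The result also applies to the classical method of multipliers.

(ii) For $\kappa_s=\kappa_0\gamma^s$, the exact condition is $\gamma>\chi$. A schedule works for all condition numbers if and only if $\kappa_{s+1}/\Sigma_s$ is unbounded (Corollary 1).

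(iii) When $g$ is convex, warm-started LIPAL with small steps succeeds as soon as $\gamma\ge c^*\chi+3$ (Theorem 2). The proof rests on a quantity that decreases along the inner trajectory and whose level curves are logarithmic spirals.

(iv) The constant $c^*$ is optimal. For $2\le\gamma\le c^*\chi-4$, the same method cycles on a problem with two smooth constraints on a box in $\mathbb R^3$ (Theorem 3).

***Paper organization.*** Sections 2 and 3 give the assumptions and the algorithm. Section 4 proves the convergence results, and Section 5 proves the sharpness of $c^*$. The lemmas are proved in the Appendix.

***Basic notations.*** We write $\partial g$ and $\partial^\infty g$ for the limiting and horizon subdifferentials, $N_{\mathcal S}$ for the limiting normal cone, and $\delta_{\mathcal S}$ for the indicator function [17]. The set $\partial^\infty g(x)$ is a cone. In examples we identify $\mathbb R^2$ with $\mathbb C$. Throughout, $\vartheta\in(\pi/3,\pi/2)$ solves $\vartheta\tan\vartheta=2$, and $c^*=\sin\vartheta$. Numerically, $\vartheta\approx1.077$.

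## 2. Problem Formulation and Model Assumptions.

Consider

$$\min_{x\in\mathbb R^n}\ f(x)+g(x)\quad\text{subject to}\quad F(x)=0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $g$ is proper and lower semicontinuous.

**Assumption 1.** There are a compact set $\mathcal S\subseteq\operatorname{dom}g$ and constants $M_f,M_g\ge0$ and $M_F,\sigma>0$ such that, for all $x\in\mathcal S$:

(i) $\|\nabla f(x)\|\le M_f$ and $\|J_F(x)\|\le M_F$;

(ii) inequality (1) holds;

(iii) $\operatorname{dist}(v,\partial^\infty g(x))\le M_g$ for every $v\in\partial g(x)$.

For $\chi>1$, the problem has *condition number at most $\chi$* if Assumption 1 holds with $M_F\le\chi\sigma$. We set $\Delta=\max_{\mathcal S}\|F\|$.

Condition (iii) holds when $g$ is a Lipschitz function plus the indicator of a closed set. It is not stated in [6], but a dual bound needs some hypothesis of this kind. For example, let $f=0$, $F(x)=x$ and $g(x)=-2\sqrt x$ on $[0,1]$. Then (1) holds with $\sigma=1$, yet the minimizer of $g+\frac\kappa2F^2$ has multiplier $\kappa F(x)=\kappa^{1/3}$ for $\kappa>1$.

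The next assumption is used only when we follow the inner iterates of LIPAL.

**Assumption 2.** The set $\mathcal S$ is convex, and $g=g_0+\delta_{\mathcal S}$ with $g_0$ convex and $M_g$-Lipschitz on $\mathbb R^n$. On $\mathcal S$, the maps $\nabla f$ and $J_F$ are Lipschitz with constants $L_f$ and $L_F$.

In this case $\partial g=\partial g_0+N_{\mathcal S}$ and $\partial^\infty g=N_{\mathcal S}$.

**Definition 1.** A point $x$ is an *$\epsilon$-first-order solution* of (2) if $\|F(x)\|\le\epsilon$ and $\operatorname{dist}(-\nabla f(x)-J_F(x)^Ty,\partial g(x))\le\epsilon$ for some $y$.

## 3. A Restarted Perturbed Augmented Lagrangian Method.

Subscripts count stages, and superscripts count inner iterations. Stage $s$ has parameters $\tau_s\in(0,1]$ and $\rho_s,\beta_s>0$. Its *effective penalty* and *relative step size* are

$$\kappa_s=\frac{\rho_s}{\tau_s},\qquad \lambda_s=\frac{\rho_s}{\tau_s^2\beta_s}.$$

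The stage returns a pair satisfying

$$\begin{aligned}&\operatorname{dist}\big(-\nabla f(x_{s+1})-J_F(x_{s+1})^Ty_{s+1},\ \partial g(x_{s+1})\big)\le\epsilon,\\ &\|y_{s+1}-y_s-\kappa_sF(x_{s+1})\|\le\epsilon.\end{aligned} \tag{3}$$

---

**Algorithm 1** (Restarted LIPAL [6])

Choose $x_0\in\mathcal S$, $y_0\in\mathbb R^m$ and $\epsilon>0$. For $s=0,1,\dots$:

1. Set $(x^0,y^0)=(x_s,y_s)$.
2. For $k=0,1,\dots$, set $\hat y^k=\tau_sy^0+(1-\tau_s)y^k$ and $\ell_k(x)=F(x^k)+J_F(x^k)(x-x^k)$, and compute
$$\begin{aligned}x^{k+1}&\in\arg\min_x\Big\{\langle\nabla f(x^k),x\rangle+g(x)+\langle\hat y^k,\ell_k(x)\rangle+\tfrac{\rho_s}2\|\ell_k(x)\|^2+\tfrac{\beta_s}2\|x-x^k\|^2\Big\},\\ y^{k+1}&=\hat y^k+\rho_sF(x^{k+1}).\end{aligned}$$
3. Let $(x_{s+1},y_{s+1})$ be the first computed pair satisfying (3).
4. Terminate if $\|F(x_{s+1})\|\le\epsilon$.

---

On termination, the output is an $\epsilon$-first-order solution. The rule $\rho_{s+1}=\delta_1\rho_s$, $\tau_{s+1}=\delta_2\tau_s$ of [6] gives $\kappa_s=\kappa_0\gamma^s$ with $\gamma=\delta_1/\delta_2$.

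Algorithm 2 of [6] displays only the first test in (3), which a warm start already passes. Its feasibility estimate concerns limit points of the inner loop, where the second residual vanishes. We therefore include both tests.

**Definition 2.** A *restart sequence* is an infinite sequence $(x_s,y_s)$ in $\mathcal S\times\mathbb R^m$ satisfying (3) for a fixed $\epsilon\ge0$.

This definition does not specify the inner solver. In particular, it covers the classical method of multipliers with approximately stationary subproblem solutions.

## 4. Convergence Analysis.

We first treat all restart sequences, and then use the inner dynamics of LIPAL to lower the threshold.

### 4.1. Technical lemmas.

A triangle inequality, as in the proof of [10, Theorem 3.7], shows that one stage enlarges the multiplier by a factor of at most $1+\chi$, up to an additive constant. We need the exact factor.

**Lemma 1 (Growth of the anchor).** *Let the problem have condition number at most $\chi$.*

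*(i) Let $x\in\mathcal S$, $\kappa>0$ and $z=y+\kappa F(x)$, and suppose $\operatorname{dist}(-J_F(x)^Tz,\partial^\infty g(x))\le\sigma\Lambda$. If $\langle z,F(x)\rangle\le0$, then $\|z\|\le\|y\|$. Otherwise*
$$\|z\|\le\chi\|y^\perp\|+\Lambda,$$
*where $y^\perp$ is the component of $y$ orthogonal to $F(x)$.*

*(ii) For a restart sequence, set $\Lambda=(M_f+M_g+(1+M_F)\epsilon)/\sigma$ and $Y_s=\|y_s\|+(\Lambda+\epsilon)/(\chi-1)$. Then*
$$Y_{s+1}\le\chi Y_s,\qquad \kappa_s\|F(x_{s+1})\|\le2\chi Y_s. \tag{4}$$

The second lemma supplies the multiplier sizes for our counterexamples.

**Lemma 2 (Slow schedules).** *Let $\chi>1$, and let $(\kappa_s)$ be positive and nondecreasing. Suppose $\Sigma_s\le K\chi^{s-j}\Sigma_j$ for all $j\le s$. Then there are positive numbers $(P_s)_{s\ge-2}$ with $P_s\le\chi P_{s-1}$ such that*
$$a_s:=\frac{P_s-P_{s-2}}{\kappa_s}\qquad(s\ge0)$$
*is bounded above and bounded below by a positive constant.*

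### 4.2. Global convergence.

**Theorem 1 (Exact condition on the schedule).** *Let $\chi>1$, and let $(\kappa_s)$ be positive and nondecreasing. The following are equivalent.*

*(a) $\displaystyle\sup_{0\le j\le s}\frac{\Sigma_s}{\chi^{s-j}\Sigma_j}=\infty$.*

*(b) On every problem with condition number at most $\chi$, every restart sequence satisfies $\liminf_s\|F(x_s)\|=0$.*

*Proof.* Suppose (b) fails, so that $\|F(x_{s+1})\|\ge\mu>0$ for all $s\ge s_0$. By (3) and $\kappa_s\ge\kappa_0$,
$$Y_j\le K_1\Sigma_j,\qquad K_1=\Delta+(Y_0+\epsilon)/\kappa_0.$$
For $s_0\le j\le l$, (4) gives $\mu\kappa_l\le2\chi^{l-j+1}K_1\Sigma_j$. Summing over $j<l\le s$ yields $\Sigma_s\le K\chi^{s-j}\Sigma_j$ for a constant $K$. Allowing the finitely many indices $j<s_0$ only changes $K$. Thus (a) fails.

Conversely, suppose (a) fails, and take $P_s$ and $a_s$ from Lemma 2. Put $p=\sqrt{\chi^2-1}$ and $\zeta=-(1+ip)/\chi$. Let $u_s=1$ for even $s$ and $u_s=\zeta$ for odd $s$. These are unit vectors with $\langle u_s,u_{s-1}\rangle=-1/\chi$. Define the spiral arcs
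$$\Gamma_s(\xi)=a_su_s\,\xi^{\,1+(-1)^sip}\quad(0<\xi\le1),\qquad\text{so that}\qquad\Gamma_s'(1)=-\chi a_su_{s-1}.$$
Let $\mathcal S\subset\mathbb C\times\mathbb R$ be the closure of $\bigcup_{s\ge0}\Gamma_s((0,1])\times\{1/(s+1)\}$. It is compact because $(a_s)$ is bounded. Take $f=0$, $g=\delta_{\mathcal S}$ and $F(v,c)=v$, so that $M_F=1$ and $M_g=0$.

We check (1). For each $(v,c)\in\mathcal S$, the arc $\{(v\xi^{1\pm ip},c):0<\xi\le1\}$ lies in $\mathcal S$ for one choice of sign. Hence $d=(-v(1\pm ip),0)$ is a tangent vector, and $\|d\|=\chi|v|$. Every regular normal $\mathbf n$ at $(v,c)$ therefore satisfies
$$\chi|v|\,\|(v,0)+\mathbf n\|\ge\langle-(v,0)-\mathbf n,d\rangle\ge|v|^2.$$
The bound $\|(v,0)+\mathbf n\|\ge|v|/\chi$ passes to limiting normals. Thus (1) holds with $\sigma=1/\chi$.

Now set
$$x_{s+1}=\Big(a_su_s,\frac1{s+1}\Big),\qquad y_s=P_{s-1}u_{s-1}+P_{s-2}u_{s-2}\qquad(s\ge0). \tag{5}$$
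Then $y_{s+1}-y_s=(P_s-P_{s-2})u_s=\kappa_sF(x_{s+1})$. Near $x_{s+1}$, the set $\mathcal S$ is a single arc ending there, with inward tangent $(u_{s-1},0)$. Since
$$\langle y_{s+1},u_{s-1}\rangle=P_{s-1}-P_s/\chi\ge0,$$
we have $-(y_{s+1},0)\in N_{\mathcal S}(x_{s+1})$. So (3) holds with $\epsilon=0$, while $\inf_s\|F(x_{s+1})\|=\inf_sa_s>0$. $\square$

**Corollary 1 (Selection of the penalty).**

*(i) For $\kappa_s=\kappa_0\gamma^s$ with $\gamma>1$, property (b) holds if and only if $\gamma>\chi$. In that case $\|F(x_{s+1})\|\le(2\chi Y_0/\kappa_0)(\chi/\gamma)^s$.*

*(ii) A nondecreasing schedule has property (b) for every $\chi>1$ if and only if $\sup_s\kappa_{s+1}/\Sigma_s=\infty$.*

*(iii) With $\kappa_s=\kappa_0\,s!$, an $\epsilon$-first-order solution is reached within $\mathcal O(\log(1/\epsilon)/\log\log(1/\epsilon))$ stages as $\epsilon\to0$. The last penalty is at most $\epsilon^{-1-o(1)}$.*

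*Proof.* For (i), $\Sigma_s$ is within a constant factor of $\gamma^s$, and the rate follows from (4). For (ii), if $\Sigma_{s+1}/\Sigma_s$ is unbounded, then (a) holds for every $\chi$. If this ratio is at most some $\chi$, then (a) fails for that $\chi$.

For (iii), by (4) it suffices to reach the first $s$ with $2Y_0\chi^{s+1}\le\epsilon\kappa_0s!$. Stirling's formula gives the stated bound on $s$. Minimality gives $\kappa_s=\mathcal O(s\chi^s/\epsilon)$, and $s\chi^s=\epsilon^{-o(1)}$. $\square$

**Remark 1.** For $1<\gamma\le\chi$, failure does not require a nonconvex $g$. Take $\mathcal S=[-1,1]$, $f=0$, $g=\delta_{\mathcal S}$ and $F(x)=xe^{i\psi(x)}$, where $\psi$ is smooth and
$$|x\psi'(x)|\le p,\qquad\psi'(\pm1)=p,\qquad F(1)=1,\qquad F(-1)=\zeta.$$
Such a $\psi$ exists: since $\int_0^1dx/x=\infty$, the first two conditions allow any value of $\int_{-1}^1\psi'$. Here $\sigma=1$ and $M_F=\chi$.

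The outward derivative of $F$ at $x_{s+1}=(-1)^s$ is $-\chi u_{s-1}$. Hence the multipliers in (5), with $P_s=\kappa_0\gamma^s/(1-\gamma^{-2})$, again give an exact restart sequence. Moreover $\langle y_s,u_{s-1}-u_s\rangle>0$, so every stage strictly lowers its augmented Lagrangian relative to the previous point. Requiring descent therefore does not lower the threshold $\chi$.

### 4.3. Improved threshold under warm starts.

The path followed within a stage does lower it. For $w\in\mathbb R^m$, let $V_w(x)=\frac12\|F(x)+w\|^2$. Call $x\in\mathcal S$ *stationary* for $V_w$ if $-\nabla V_w(x)\in N_{\mathcal S}(x)$. Under Assumption 2, the projected gradient flow

$$\dot x(t)=-\nabla V_w(x(t))-\mathbf n(t),\qquad \mathbf n(t)\in N_{\mathcal S}(x(t)), \tag{6}$$

has a unique absolutely continuous solution from each point of $\mathcal S$ [5]. The function $t'\mapsto\langle\mathbf n(t),x(t')\rangle$ is maximal at $t'=t$. Hence $\mathbf n\perp\dot x$ and $\frac d{dt}V_w=-\|\dot x\|^2$ almost everywhere.

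LIPAL follows this flow when $\lambda_s$ is small. The proof uses a Lyapunov function of the type in [6, 8, 14].

**Lemma 3 (Small-step limit of a stage).** *Let Assumptions 1 and 2 hold.*

*(i) A stage with anchor $y^0$ and tolerance $\epsilon>0$ ends in finitely many iterations if $4\lambda L\le1$, where $L=M_F^2+L_F(\Delta+\|y^0\|/\kappa)+L_f/\kappa$.*

*(ii) Consider a sequence of stages with*
$$\lambda\to0,\qquad (\epsilon+M_f+M_g+L_f)/\kappa\to0,\qquad y^0/\kappa\to w,$$
*whose starting points converge to $x(0)$ and whose outputs converge to $\hat x$. Then $\hat x$ is stationary for $V_w$. For every $T\ge0$, it lies in the connected component of $\{x\in\mathcal S:V_w(x)\le V_w(x(T))\}$ containing $x(T)$, where $x(\cdot)$ solves (6).*

The next lemma shows that the residual must shrink while it first turns away from the anchor.

**Lemma 4 (Spiral inequality).** *Let Assumption 2 hold, and let the condition number be at most $\chi$. Let $x(\cdot)$ solve (6) with $w\ne0$. Put $r=\|F(x)\|$, and let $\phi\in[0,\pi]$ be the angle between $F(x)$ and $w$. At almost every time at which $r>0$ and*
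$$G:=r+\|w\|\cos\phi-\chi\|w\|\sin\phi>0,$$
*we have*
$$\|\dot x\|\ge\sigma G,\qquad \frac d{dt}\Big(\log r+\frac\phi\chi\Big)\le0.$$

**Theorem 2 (Warm-started LIPAL).** *Let Assumption 2 hold, and let the condition number be at most $\chi$. Run Algorithm 1 with $\kappa_s=\kappa_0\gamma^s$ and $\lambda_s\to0$, and suppose that every stage ends. If*
$$\gamma\ge c^*\chi+3,$$
*then the algorithm terminates. If Step 4 is omitted, then $F(x_s)\to0$.*

By (3), $\|y_s\|/\kappa_s$ has a bound independent of the $\beta_s$. Thus Lemma 3(i) guarantees that every stage ends when $\sup_s\lambda_s$ is small enough.

*Proof.* Omit Step 4. By Corollary 1(i), we may assume $\gamma\le\chi$. Put $w_s=y_s/\kappa_s$. By (3),
$$\gamma w_{s+1}=w_s+F(x_{s+1})+o(1).$$
So $W=\limsup_s\|w_s\|$ is finite, and it suffices to prove $W=0$.

Suppose $W>0$. Choose a subsequence along which
$$\|w_{s+1}\|\to W,\quad w_s\to w,\quad w_{s-1}\to w',\quad x_s\to x(0),\quad x_{s+1}\to\hat x.$$
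Passing to the limit in the tests of stage $s-1$, after division by the penalty, gives
$$\gamma w=w'+F(x(0)),\qquad -J_F(x(0))^Tw\in N_{\mathcal S}(x(0)). \tag{7}$$
Also $\|w+F(\hat x)\|=\gamma W$. By Lemma 3(ii), the flow (6) satisfies $\|w+F(x(t))\|\ge\gamma W$ for all $t\ge0$.

Dividing $F$, $w$ and $w'$ by $W$ preserves the condition number and only rescales time. We may therefore assume
$$\|w\|\le1,\qquad\|w'\|\le1,\qquad\|w+F(x(t))\|\ge\gamma\quad(t\ge0). \tag{8}$$
In particular, $r(t)\ge\gamma-1$. Define $\phi^*\in(\vartheta,\pi/2)$ by
$$\sin\phi^*=\frac{\gamma-2}\chi\ge c^*+\frac1\chi.$$

*The starting point.* Let $u=F(x(0))/r(0)$, and let $w'^\perp$ be the component of $w'$ orthogonal to $u$. By (7), $\langle\gamma w,u\rangle\ge r(0)-1\ge\gamma-2>0$. Lemma 1(i), with $\Lambda=0$, then gives $\|w'^\perp\|\ge\sin\phi^*$. Hence $|\langle w',u\rangle|\le\cos\phi^*$, and
$$r(0)\le\gamma+\cos\phi^*,\qquad \phi(0)\le\tan\phi(0)=\frac{\|w'^\perp\|}{\langle\gamma w,u\rangle}\le\frac1{\gamma-2}<\phi^*. \tag{9}$$

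*The turn.* While $\phi\le\phi^*$, we have $G\ge(\gamma-1)-(\gamma-2)=1$, so $\|\dot x\|\ge\sigma$ by Lemma 4. Since $\int_0^\infty\|\dot x\|^2dt<\infty$, there is a first time $T$ with $\phi(T)=\phi^*$. Lemma 4 and (9) give
$$r(0)-r(T)\ge r(T)\log\frac{r(0)}{r(T)}\ge(\gamma-2)\frac{\phi^*-\phi(0)}\chi\ge\phi^*\sin\phi^*-\frac1\chi.$$
On the other hand, (8) at time $T$ gives $r(T)+\cos\phi^*\ge\sqrt{\gamma^2-1}\ge\gamma-1/\gamma$. With (9), this yields $r(0)-r(T)\le2\cos\phi^*+1/\gamma$. Since $\gamma\ge\chi/2$, we obtain
$$\phi^*\sin\phi^*-2\cos\phi^*\le\frac3\chi. \tag{10}$$

The function $q(c)=c\arcsin c-2\sqrt{1-c^2}$ vanishes at $c^*$ and has derivative at least $3\tan\vartheta>5$ on $[c^*,1)$. Thus $q(\sin\phi^*)\ge5/\chi$, contradicting (10). $\square$

## 5. Sharpness of the Warm-Start Threshold.

The preceding proof suggests the worst case. The residual should first move inward along a logarithmic spiral, and then move outward along a near-level curve of $V_w$. The next lemma realizes this motion, using two slow variables to switch between the curves.

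**Lemma 5 (A cycling landscape).** *Let $2\le\gamma\le c^*\chi-4$. There are a box $\mathcal S=[0,r_0]\times[-R,R]^2$ with $r_0>2$, a $C^\infty$ map $F:\mathbb R^3\to\mathbb C$, and complex conjugates $w_\pm$ with the following properties. Write $x=(\xi,R\theta_1,R\theta_2)$ and $x_\pm=(r_0,\mp R,\pm R)$.*

*(i) On $\mathcal S$, we have $|F|=\xi$ and $\|J_F\|\le\chi$. Replacing $\theta$ by $-\theta$ conjugates $F$.*

*(ii) $w_-+F(x_+)=\gamma w_+$.*

*(iii) Let $V=V_{w_-}$, and let $x(\cdot)$ be its flow from $x_-$. For some $T$, the component of $\{x\in\mathcal S:V(x)\le V(x(T))\}$ containing $x(T)$ has no stationary point other than $x_+$. No partial derivative of $V$ vanishes at $x_+$.*

**Theorem 3 (Cycling of restarted LIPAL).** *Let $2\le\gamma\le c^*\chi-4$. Take $F$ and $\mathcal S$ from Lemma 5, with $f=0$ and $g=\delta_{\mathcal S}$. This problem is feasible, satisfies Assumption 2, and has condition number at most $\chi$.*

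*There is $\bar\lambda>0$ such that the following holds for any $\kappa_0>0$ and any $\tau_s\in(0,1]$. If*
$$\kappa_s=\kappa_0\gamma^s,\qquad\lambda_s\le\bar\lambda,\qquad0<\epsilon\le\min\{1,\bar\lambda\kappa_0\},$$
*then Algorithm 1, started at $(x_-,\kappa_0w_-)$, completes every stage and returns $x_+,x_-,x_+,\dots$. It never terminates, and $\|y_s\|/\kappa_s\to|w_\pm|>0$.*

*Proof.* The face $\xi=0$ is feasible. We have $J_F^TF=(\xi,0,0)$, and normal vectors have nonnegative first coordinate when $\xi>0$. Thus (1) holds with $\sigma=1$. We can take $M_f=M_g=L_f=0$.

We claim that, for small $\bar\lambda$, a stage starting at $x_-$ returns exactly $x_+$ whenever
$$|y^0/\kappa-w_-|\le\bar\lambda,\qquad\lambda\le\bar\lambda,\qquad0<\epsilon/\kappa\le\bar\lambda.$$
Such a stage ends by Lemma 3(i). If the claim were false, there would be a sequence of stages with these three quantities tending to zero and with outputs $\hat x_j\ne x_+$. By Lemmas 3(ii) and 5(iii), $\hat x_j\to x_+$. The tests (3) give
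$$\operatorname{dist}\big(-\nabla V(\hat x_j),N_{\mathcal S}(\hat x_j)\big)\to0.$$
All partial derivatives of $V$ are bounded away from zero near $x_+$. Hence every coordinate of $\hat x_j$ is eventually at a bound, so $\hat x_j=x_+$. This contradiction proves the claim. By symmetry, it also holds with the signs exchanged.

Let $\bar w_s=w_-$ for even $s$ and $\bar w_s=w_+$ for odd $s$. If the first $s$ stages alternate as stated, then Lemma 5(ii) and (3) give $|y_s-\kappa_s\bar w_s|\le s\epsilon$. Since $s\le\gamma^s$, we have $|y_s/\kappa_s-\bar w_s|\le\bar\lambda$. The claim therefore applies to stage $s$, which completes the induction.

Finally, $|F(x_\pm)|=r_0>\epsilon$, so Step 4 never stops the algorithm. Also $s\epsilon/\kappa_s\to0$, and $w_\pm\ne0$ by Lemma 5(ii). $\square$

**Remark 2.** This problem satisfies Assumptions 1–3 of [6]. For small $\bar\lambda$, the parameters $\beta_s$ also meet the lower bound in [6, Theorem 1]. Thus finite termination of the restart scheme does not follow from those hypotheses, for any $\delta_1/\delta_2\ge2$.

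Starting from the zero multiplier does not help. Replacing $f=0$ by $f=\langle\kappa_0w_-,F\rangle$ and taking $y_0=0$ translates all multipliers and leaves the primal iterates unchanged.

## 6. Conclusions.

Under the regularity condition (1), moving the anchor can enlarge it by the condition number at every stage. We characterized the nondecreasing schedules that overcome this growth. The critical geometric factor is $\chi$ for an arbitrary inner solver, and $c^*\chi+\mathcal O(1)$ for small-step, warm-started LIPAL with convex $g$. Multiplying the effective penalty by the stage number guarantees termination without knowledge of $\chi$.

We have not determined the threshold for LIPAL when $\beta_s$ is chosen by backtracking. In that case $\gamma>\chi$ remains sufficient, provided each stage ends.

## Appendix

**Proof of Lemma 1.** (i) If $\langle z,F(x)\rangle\le0$, then $\|y\|^2=\|z-\kappa F(x)\|^2\ge\|z\|^2$. Otherwise, write $z=au+y^\perp$ with $u=F(x)/\|F(x)\|$ and $a>0$. For $t=\|z\|^2/a$, we have $\|tu-z\|=\|z\|\|y^\perp\|/a$. Since $\partial^\infty g(x)$ is a cone, (1) gives
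$$\sigma t\le\operatorname{dist}\big(-J_F(x)^T(tu),\partial^\infty g(x)\big)\le\sigma\Lambda+\chi\sigma\frac{\|z\|\|y^\perp\|}a.$$
Multiply by $a/(\sigma\|z\|)$ and use $a\le\|z\|$.

(ii) By (3) and Assumption 1, part (i) applies to $z=y_s+\kappa_sF(x_{s+1})$ with the stated $\Lambda$. Thus $\|z\|\le\chi\|y_s\|+\Lambda$. Both bounds in (4) follow from $\|y_{s+1}\|\le\|z\|+\epsilon$ and $\kappa_s\|F(x_{s+1})\|\le\|z\|+\|y_s\|$. $\square$

**Proof of Lemma 2.** Set $P_s=\chi^s\kappa_0$ for $-2\le s\le0$, and $P_s=\min\{\chi P_{s-1},\Sigma_s\}$ for $s\ge1$. Then
$$P_s=\min_{0\le j\le s}\chi^{s-j}\Sigma_j\in[\Sigma_s/K,\Sigma_s]\qquad(s\ge0).$$
Put $b=1-1/\chi$. If $P_s=\chi P_{s-1}$, then $P_s-P_{s-1}=bP_s\ge b\kappa_s/K$. Otherwise $P_s=\Sigma_s$, and $P_s-P_{s-1}\ge\kappa_s$. Hence $a_s\ge b/K$.

For the upper bound, fix an integer $N\ge1$ with $\chi^{N-1}\ge K$, and let $s\ge1$. If $P_{s-1}=\Sigma_{s-1}$, then $P_s-P_{s-1}\le\kappa_s$.

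Otherwise, let $j_0<s-1$ be the last earlier index with $P_{j_0}=\Sigma_{j_0}$, and put $j=\max\{j_0,s-1-N\}$. For either value of $j$,
$$\Sigma_{s-1}\ge P_{s-1}=\chi^{s-1-j}P_j\ge\chi\Sigma_j.$$
Monotonicity of the schedule gives $N\kappa_s\ge\Sigma_{s-1}-\Sigma_j\ge bP_{s-1}$. Therefore $P_s-P_{s-1}\le\chi bP_{s-1}\le\chi N\kappa_s$. Adding two consecutive increments yields $a_s\le2\chi N$. $\square$

**Proof of Lemma 3.** Within one stage, put
$$h=\frac\kappa\beta=\lambda\tau,\qquad V=V_{y^0/\kappa},\qquad d^k=x^{k+1}-x^k,\qquad e^k=\frac{y^k-y^0}\kappa-F(x^k).$$
The vector $(y^k-y^0)/\kappa$ is a convex combination of $0$ and values of $F$, so $\|e^k\|\le2\Delta$. The dual update gives $e^{k+1}=(1-\tau)(e^k+F(x^k)-F(x^{k+1}))$. By convexity of the square,
$$\|e^{k+1}\|^2\le(1-\tau)\|e^k\|^2+\frac{M_F^2}\tau\|d^k\|^2. \tag{11}$$
With $J_k=J_F(x^k)$, the primal optimality condition is
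$$-\frac{d^k}h-\nabla V(x^k)-\frac{\nabla f(x^k)}\kappa-J_k^T\big((1-\tau)e^k+\tau J_kd^k\big)\in\frac1\kappa\partial g(x^{k+1}). \tag{12}$$

(i) Let $\Phi=V+(f+g)/\kappa$. The gradient of $V+f/\kappa$ is $L$-Lipschitz on $\mathcal S$. Convexity of $g$, (12) and Young's inequality give
$$\Phi(x^{k+1})\le\Phi(x^k)-\Big(\frac3{4h}-\frac L2\Big)\|d^k\|^2+hM_F^2\|e^k\|^2.$$
Add $2\lambda M_F^2$ times (11). Since $hL\le1/4$ and $\lambda M_F^2\le1/4$, the quantity $\mathcal P_k=\Phi(x^k)+2\lambda M_F^2\|e^k\|^2$ satisfies
$$\mathcal P_{k+1}\le\mathcal P_k-\frac{\|d^k\|^2}{2h}-hM_F^2\|e^k\|^2. \tag{13}$$
It is bounded below, so $d^k\to0$ and $e^k\to0$. By (12), both residuals in (3) tend to zero.

(ii) Dividing (3) by $\kappa$ and passing to the limit shows that $\hat x$ is stationary.

Continue each inner sequence beyond its stopping index. By (13), $\sum_k\|d^k\|^2/h\le K$, with $K$ uniform over all sufficiently late stages. Summing (11) gives
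$$h\sum_k\|e^k\|^2\le\lambda(\Delta^2+\lambda M_F^2K)\to0.$$
Thus (12) has the form
$$-d^k/h-\nabla V_w(x^k)-E^k\in N_{\mathcal S}(x^{k+1}),$$
where $h\sum_{k\le T/h}\|E^k\|^2\to0$ for every $T$.

The piecewise linear interpolants through the points $(kh,x^k)$ are bounded in $H^1(0,T)$. Along a subsequence they converge uniformly, and their derivatives converge weakly in $L^2$. Integrate the normal cone inequality against a nonnegative test function and pass to the limit. This shows that the limit solves (6). By uniqueness, the whole sequence of interpolants converges to $x(\cdot)$.

Let $k^*$ be the stopping index. If $hk^*\to T'\le T$ along a subsequence, then $x(T')=\hat x$ is stationary. Hence $x(T)=\hat x$, and we are done.

Otherwise, consider the chains $x^{\lceil T/h\rceil},\dots,x^{k^*}$. Their steps have length at most $\sqrt{Kh}\to0$. By (13) and $\|e^k\|\le2\Delta$, we have $V_w\le V_w(x(T))+o(1)$ uniformly on them. A subsequential Hausdorff limit of these chains is connected, contains $x(T)$ and $\hat x$, and lies in the stated sublevel set. $\square$

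**Proof of Lemma 4.** Write $F(x)+w=z_1u+z_2b$, where
$$u=F(x)/r,\qquad z_1=r+\|w\|\cos\phi,\qquad z_2=\|w\|\sin\phi,$$
and $b$ is a unit vector orthogonal to $u$. If $\sin\phi=0$, take $b=0$; note that $\dot\phi=0$ almost everywhere on that set of times. Put
$$\mathbf a=-J_F^Tu-\mathbf n/z_1,\qquad\mathbf b=-J_F^Tb/\chi,\qquad\mu=\chi z_2/z_1\in[0,1).$$
Assumption 1 gives $\|\mathbf a\|\ge\sigma\ge\|\mathbf b\|$, and (6) reads $\dot x=z_1(\mathbf a+\mu\mathbf b)$. Hence $\|\dot x\|\ge\sigma z_1(1-\mu)=\sigma G$.

Since $\mathbf n\perp\dot x$, we have $\dot r=-\langle\mathbf a,\dot x\rangle$. Also $r\dot\phi=-\langle b,J_F\dot x\rangle=\chi\langle\mathbf b,\dot x\rangle$. Therefore
$$\dot r+\frac{r\dot\phi}\chi=-z_1\Big[\mu\big(\|\mathbf a\|^2-\|\mathbf b\|^2\big)+(1-\mu)\langle\mathbf a-\mathbf b,\mathbf a\rangle\Big]\le0.\qquad\square$$

**Proof of Lemma 5.** *Step 1: a near-level curve.* Set
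$$\omega=\frac{\pi-\vartheta}2,\qquad w_\pm=e^{\pm i\omega},\qquad p=\frac{\gamma+3}{c^*},$$
and write $\gamma+e^{i\vartheta}=r_0e^{i\alpha_0}$ and $\gamma-e^{-i\vartheta}=r_1e^{i\alpha_1}$. Then $1<r_1<r_0$, $r_0>2$, $0<\alpha_0<\vartheta$ and $\alpha_1>0$. The product of these two numbers is $\gamma^2-1+2i\gamma\sin\vartheta$. Hence
$$r_0r_1\ge3,\qquad\alpha_0+\alpha_1\le2\arctan(1/\gamma)\le2/\gamma.$$
Using $2\cos\vartheta=\vartheta c^*$, $\vartheta>1$ and $\gamma\ge2$, we get
$$p\log\frac{r_0}{r_1}=p\operatorname{artanh}\frac{2\gamma\cos\vartheta}{\gamma^2+1}\ge\vartheta\,\frac{\gamma+3}{\gamma+1/2}>\vartheta+\alpha_0+\alpha_1. \tag{14}$$

Define
$$U(\xi,\psi)=\tfrac12|\xi e^{i\psi}+w_-|^2=\tfrac12(\xi^2+1)+\xi\cos(\psi+\omega).$$
Along a curve $\psi(\xi)$,
$$\frac{dU}{d\xi}=\xi+\cos(\psi+\omega)-\xi\psi'\sin(\psi+\omega). \tag{15}$$
For small $\nu\ge0$, define $H$ near $[r_1,r_0]$ by
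$$U(\xi,H(\xi))=\tfrac12\gamma^2+\nu(r_0-\xi),\qquad0<H+\omega<\pi.$$
When $\nu=0$, this is the circular arc $\xi e^{i(H+\omega)}=\gamma e^{it}-1$ for $t\in[\vartheta,\pi-\vartheta]$. On it,
$$\xi H'=\frac{\gamma-\cos t}{\sin t},\qquad H(r_1)=\vartheta+\alpha_1-\omega,\qquad H(r_0)=\omega+\alpha_0.$$
By (14) and continuity, we can fix $\nu>0$ so that, on $[r_1,r_0]$,
$$0<\xi H'<p,\qquad\vartheta<H+\omega<\pi,\qquad H(r_1)+H(r_0)<p\log(r_0/r_1). \tag{16}$$
Then $H>0$, because $\vartheta>\omega$. The value $H(r_0)$ does not depend on $\nu$, and $r_0e^{iH(r_0)}=\gamma w_+-w_-$.

*Step 2: the constraint map.* For $\eta>0$, put
$$D=\tfrac12\big[H+H(r_0)+p\log(\xi/r_0)\big],\qquad B=\tfrac12\Big(D+\sqrt{D^2+\eta^2}\Big),\qquad A=H-B.$$
Then $B>\max\{D,0\}$. Since $D(r_0)=H(r_0)$, we have $A(r_0)<0$ and
$$\varsigma:=\frac{H(r_0)}{B(r_0)-A(r_0)}\in(0,1).$$
At each point, $\xi(A-B)'$ is a strict convex combination of $\xi H'$ and $-p$. Thus $|\xi(A\pm B)'|<p$ on $[r_1,r_0]$. Extend $A\pm B$ smoothly to $\mathbb R$ by cutting off their derivatives just outside this interval, which preserves the bound. Define
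$$F(\xi,R\theta_1,R\theta_2)=\xi e^{i\psi},\qquad\psi=\varsigma\big(\theta_1A(\xi)+\theta_2B(\xi)\big).$$

For $\theta\in[-1,1]^2$, the function $\theta_1A+\theta_2B$ is a convex combination of $\pm(A+B)$ and $\pm(A-B)$. Hence, for large $R$,
$$\|J_F\|\le\sqrt{1+p^2}+\mathcal O(1/R)\le p+1\le\chi.$$
This proves (i). Part (ii) follows from $F(x_+)=r_0e^{iH(r_0)}$.

It remains to prove (iii). We choose $\eta$ first and $R$ last. In the coordinates $(\xi,\theta)$, the function $V=U(\xi,\psi)$ does not depend on $R$. Below, $o(1)$ refers to $\eta\to0$.

*Step 3: a trapping region.* By (16), $D$ is strictly increasing and has a zero $\xi_*\in(r_1,r_0)$. The spiral
$$\psi^0:=H-2D=-H(r_0)-p\log(\xi/r_0)$$
meets $H$ at $\xi_*$. Since $U$ decreases strictly along $H$, we can fix $\xi_1\in(\xi_*,r_0)$ and $\bar V$ such that
$$U(\xi_1,\psi^0(\xi_1))<\bar V<U(r_1,H(r_1)).$$
Let $\mathcal R=\{x\in\mathcal S:\xi\ge r_1,\ V(x)\le\bar V\}$.

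The function $H-D$ has negative derivative and vanishes at $r_0$. As $\eta\to0$, we have $\varsigma\to1$ and, uniformly on $[r_1,r_0]$,
$$B\to\max\{D,0\},\qquad A\to\min\{H,H-D\}.$$
The limit of $A$ is positive except at $r_0$. On $[\xi_1,r_0]$, both convergences hold in $C^1$. In particular, $|\psi|\le H+o(1)$, so
$$-\alpha_0-o(1)\le\psi+\omega\le H+\omega+o(1)<\pi.$$

For small $\eta$, this has two consequences. First, $V>\bar V$ on the section $\xi=r_1$. Second, suppose $\xi\ge r_1$ and $\psi+\omega\le0$. Then $|\psi+\omega|<\vartheta<H(r_1)+\omega$. Since $U$ is increasing in $\xi>1$ for fixed $\psi$, again $V>\bar V$. Thus
$$\xi>r_1\quad\text{and}\quad\sin(\psi+\omega)>0\qquad\text{on }\mathcal R.$$

*Step 4: stationary points in $\mathcal R$.* On $\mathcal R$, the derivatives $\partial_{\theta_1}V$ and $\partial_{\theta_2}V$ have the signs of $-A$ and $-B$. A stationary point therefore has $\theta_2=1$, and so
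$$\psi=\varsigma\big(H-(1-\theta_1)A\big).$$

If $A(\xi)>0$, stationarity forces $\theta_1=1$. Then (15) gives $\partial_\xi V=-\nu+o(1)$.

If $A(\xi)\le0$, then $\xi=r_0-o(1)$, $A(\xi)=o(1)$ and $A'(\xi)<0$. Hence $\psi=H+o(1)$ and $\partial_\xi\psi\ge\varsigma H'$. Now (15) gives $\partial_\xi V\le-\nu+o(1)$.

In both cases $\partial_\xi V<0$ for small $\eta$, so stationarity forces $\xi=r_0$. There $A<0$, and so $\theta_1=-1$. Thus $x_+$ is the only possible stationary point in $\mathcal R$. Since $\psi=H(r_0)$ at $x_+$, the same computations show that its three partial derivatives are nonzero.

*Step 5: the flow enters $\mathcal R$.* On $[\xi_1,r_0]$, the angle $\phi=\psi^0+\omega$ lies in $[-\alpha_0,\pi)$. By (15), the derivative of $U$ along $\psi^0$ is $\xi+\cos\phi+p\sin\phi$. For $\phi\ge0$, it is positive because $\xi>1$. For $\phi<0$, it is at least
$$r_1+\cos\alpha_0-p\sin\alpha_0=\frac{r_0r_1+\cos\vartheta-3}{r_0}>0.$$

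At $\theta=(1,-1)$, we have $\psi=\varsigma(A-B)\to\psi^0$ in $C^1([\xi_1,r_0])$. Fix $\eta$ small enough for this step and for Steps 3 and 4. There are then $\mu>0$ and a neighborhood $\mathcal N$ of $(1,-1)$ in $[-1,1]^2$ such that
$$\partial_\xi V\ge\mu\ \text{ on }[\xi_1,r_0]\times\mathcal N,\qquad V<\bar V\ \text{ on }\{\xi_1\}\times\mathcal N.$$

On a box, each coordinate of the flow moves no faster than the corresponding partial derivative of $V$. Hence $\|\dot\theta\|=\mathcal O(R^{-2})$. For large $R$, the flow from $x_-$ keeps $\theta\in\mathcal N$ until time $r_0/\mu$. Meanwhile $\dot\xi\le-\mu$ as long as $\xi>\xi_1$. So the flow reaches $\xi=\xi_1$ at some time $T$, with $V(x(T))<\bar V$.

The component of $\{V\le V(x(T))\}$ containing $x(T)$ cannot meet the section $\xi=r_1$. It therefore lies in $\mathcal R$, and Step 4 proves (iii). $\square$
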